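# On the approximate feasibility of singular values for all matricizations of fourth-order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A tensor of order four has seven essentially different matricizations. Three of them cross each other, so that no dimension tree contains them. We determine which singular values the seven matricizations can have simultaneously, up to a loss that does not depend on the mode sizes. The squared singular values of a matricization of a unit tensor define a probability distribution for the logarithm of their index. Up to an error $\delta$ in the probabilities and a shift of order $\log(1/\delta)$, the seven distributions that occur are precisely the marginals of probability measures on one polyhedral cone. This cone is defined by the twelve subadditivity and strong subadditivity inequalities of entropy. Approximate feasibility, with mode sizes not prescribed, thus reduces to a linear program whose size depends only on $\delta$. A second version controls small truncation errors with relative accuracy, at the price of a weak dependence on the mode sizes. The first version extends to tensors of any order, for dimension trees supplemented by the crossing matricizations at nodes of degree four.

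**Mathematics Subject Classification** 15A18 · 15A69 · 81P45

## 1 Introduction and problem statement

The singular values of a matricization of a tensor determine how well the tensor can be approximated when the rank of that matricization is bounded. Error estimates for low-rank formats therefore involve several sequences of singular values at once [5, 9]. Hackbusch and Uschmajew [11] asked which sequences can occur together. They pointed out that hypotheses on simultaneous decay may be void as long as this is unknown, and that the difficulty appears to depend on the number of matricizations involved.

Most subsequent work concerns matricizations that belong to one dimension tree. For the Tucker format, generic local independence of the singular values was proved for equal mode sizes in [10], and the largest singular values were studied in [6]. Krämer [14] treated the tensor train format and explained the equivalence with the quantum marginal problem. For a tree, the feasible squared singular values of unit tensors form a polytope [13, 14]. Its inequalities depend on the mode sizes in a complicated way; see [18] for recent inequalities valid in all dimensions.

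Much less is known when two matricizations *cross*, that is, when each side of one meets each side of the other. The four intersections then act as the modes of a tensor of order four. Such a tensor has four principal matricizations and three mutually crossing ones, so it is the basic case beyond trees. In physical terms, one asks for the spectra of a three-party density matrix and of all its partial traces.

Christandl, Şahinoğlu and Walter [3] characterized six of these seven spectra by the asymptotic behaviour of recoupling coefficients of symmetric groups. Explicit descriptions are available when each spectrum is reduced to one number. For the von Neumann entropy, Pippenger [19] showed that subadditivity and strong subadditivity [15] give all linear inequalities. For the ranks, the corresponding problem was solved in [2, 20]. Rényi entropies of a fixed order between zero and one satisfy no homogeneous inequalities other than nonnegativity [17]. None of these results tells whether seven given sequences are close to feasible ones, and to our knowledge no explicit criterion for this is known.

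A natural approach would be to replace the tensor by nearby pieces with almost flat spectra, and to apply Pippenger's theorem to the pieces. However, the spectral projections of crossing matricizations do not commute. Collins [4] has recently shown that even the largest singular values cannot be smoothed simultaneously in the way conjectured in [7]. We show that the seven spectra nevertheless behave as if they came from a mixture of flat tensors. The results can be summarized as follows.

- Up to an error $\delta$ in the squared truncation errors and a factor $\delta^{-C}$ in the ranks, the feasible configurations are the marginals of probability measures on an explicit cone $\Gamma\subset\mathbb R^7$. Here $C$ is an absolute constant (Theorem 1.4).
- For mode sizes at most $n$, the squared truncation errors can be matched with any fixed relative accuracy, up to an absolute error $n^{-c}$ for any fixed $c$. The factor lost in the ranks is then $n^{o(1)}$ (Theorem 1.5).
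- On a logarithmic scale the description becomes exact. When the principal spectra are flat on that scale, it reduces to one explicit family of inequalities with three terms (Sect. 5.1).
- Theorem 1.4 extends to any order, for dimension trees with additional crossing matricizations at nodes of degree four (Sect. 5.3).

We do not decide exact feasibility, and the mode sizes of the constructed tensors are bounded but not prescribed. The family of all matricizations in order five or higher remains open.

### 1.1 Notation and definitions

Tensors are real or complex, with finite mode sizes. We write $\|\cdot\|$ for the Frobenius norm and $\log$ for the logarithm to base two. The letter $C$ denotes absolute constants.

For a set $t$ of modes, $M^{(t)}_{\mathbf X}$ is the matricization of $\mathbf X$ whose rows are indexed by the modes in $t$. Its rank is $\operatorname{rank}_t\mathbf X$, and its Schatten $p$-norm is $\|\mathbf X\|_{t,p}$. A set and its complement give the same singular values. We identify them and call them the two *sides* of $t$. In order four, the matricizations are thus indexed by
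$$T=\{1,2,3,4,12,13,14\},\qquad 12=34,\quad 13=24,\quad 14=23 .$$
An operator on some of the modes acts as the identity on the others. All projections are orthogonal.

**Definition 1.1** A *configuration* is a family $\boldsymbol\Sigma=(\sigma^{(t)})_{t\in T}$ of finite, nonincreasing, nonnegative sequences of Euclidean norm one. Its *tails* are
$$\tau_t(r)=\sum_{i>r}\big(\sigma^{(t)}_i\big)^2,\qquad r>0 .$$
The configuration is *feasible* if it consists, up to zeros, of the singular values of some tensor.

The tails determine the configuration. For a tensor $\mathbf X$ of any norm they are the squared truncation errors,
$$\tau_t(\mathbf X;r)=\min\{\|\mathbf X-\mathbf Y\|^2:\ \operatorname{rank}_t\mathbf Y\le r\}.$$
Here $r$ need not be an integer. A minimizer obtained from a singular value decomposition is called a *truncation to $t$-rank $r$*.

Let $\Gamma$ be the cone of all $h=(h_t)_{t\in T}\in\mathbb R^7$ such that
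$$h_{ij}\le h_i+h_j,\qquad h_j+h_l\le h_{ij}+h_{il}\qquad\text{for all distinct modes } i,j,l. \tag{1.1}$$
Because complements are identified, there are six inequalities of each kind. They imply $h\ge0$. For entropies, they express subadditivity and strong subadditivity. The point
$$h^\circ=(3,3,3,3,4,4,4)$$
satisfies each of them with slack two. Therefore
$$h+\tfrac b2h^\circ\in\Gamma\quad\text{whenever $h$ violates no inequality in (1.1) by more than $b$.} \tag{1.2}$$

### 1.2 Problem statement and main results

We study the following approximate version of [11, Problem 1.4], now for all matricizations.

**Problem 1.2** (*Approximate feasibility*) Find an explicit condition that every feasible configuration satisfies, and that guarantees the existence of a tensor with nearly the prescribed tails.

If an index $i$ is drawn with probability $(\sigma_i^{(t)})^2$, then $\tau_t(2^x)$ is the probability that $\log i>x$. This suggests the following comparison.

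**Definition 1.3** A configuration and a probability measure $\pi$ on $\mathbb R^7$ are *$(s,\varepsilon,\delta)$-close* if, for all $t\in T$ and $x\in\mathbb R$,
$$\tau_t(2^{x+s})\le(1+\varepsilon)\,\pi(h_t>x)+\delta,\qquad \pi(h_t>x)\le(1+\varepsilon)\,\tau_t(2^{x-s})+\delta .$$
For $\varepsilon=0$ we say *$(s,\delta)$-close*. A unit tensor is close to $\pi$ if its configuration is.

**Theorem 1.4** *There is an absolute constant $C$ such that the following holds for $0<\delta\le1/2$ and $s=C\log(1/\delta)$.*

(a) *Every real or complex unit tensor of order four is $(s,\delta)$-close to a finitely supported probability measure on $\Gamma$.*

(b) *Every probability measure on $\Gamma$ is $(s,\delta)$-close to a real unit tensor of order four.*

This solves Problem 1.2. A configuration that is not $(s,\delta)$-close to any measure on $\Gamma$ is infeasible for all mode sizes. For every other configuration there is a real tensor $\mathbf X$ with
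$$\tau_t(\delta^{-2C}r)-2\delta\ \le\ \tau_t(\mathbf X;r)\ \le\ \tau_t(\delta^{2C}r)+2\delta\qquad\text{for all } t\in T,\ r>0 .$$

Questions of decay concern very small tails, and for these a factor $\delta^{-C}$ in the ranks is too large. The second theorem addresses this range.

**Theorem 1.5** *Let $0<\varepsilon,\delta\le1/2$.*

(a) *Every real or complex unit tensor of order four with mode sizes at most $n$, where $n\ge4$, is $(s,\varepsilon,\delta)$-close to a finitely supported probability measure on $\Gamma$, with*
$$s=C\Big(\sqrt{\log(1/\delta)\,\log\log n}+\log\log n+\log(1/\varepsilon)\Big).$$

(b) *Every probability measure on $\Gamma$ is $(s,\varepsilon,\delta)$-close to a real unit tensor of order four, with $s=C\big(\log(1/\varepsilon)+\log\log(1/\delta)\big)$.*

Parts (b) are the easier ones and are proved in Sect. 2. Parts (a) are proved in Sect. 4, using the inequalities of Sect. 3.

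## 2 Tensors with approximately prescribed singular values

In this section we realize single points of $\Gamma$ by tensors, and then take direct sums.

### 2.1 Flat tensors

A matricization is *flat* if its nonzero singular values are equal. The next lemma uses the extreme rays of $\Gamma$, which are known from [19].

**Lemma 2.1** *Let $a\in\Gamma$ have even integer coordinates. There is a real unit tensor of size $3^{a_1}\times\dots\times3^{a_4}$ whose matricizations are all flat, of ranks $3^{a_t}$.*

*Proof* With indices in $\mathbb Z/3\mathbb Z$, consider the tensors
$$\sum_u \mathbf e_u\otimes \mathbf e_u\ \text{ in modes } i,j,\qquad \sum_u \mathbf e_u\otimes \mathbf e_u\otimes \mathbf e_u\otimes \mathbf e_u,\qquad \sum_{u,v}\mathbf e_u\otimes \mathbf e_v\otimes \mathbf e_{u+v}\otimes \mathbf e_{u-v}.$$
In the first one, the other two modes have size one. All matricizations of these tensors are flat, and their mode sizes equal their mode ranks. Let $v^{ij}$, $v^+$ and $v^-$ be their vectors of ranks, in logarithms to base three. Then $v^{ij}_t=1$ if $t$ separates $i$ from $j$, and $v^{ij}_t=0$ otherwise. Further, $v^+=(1,\dots,1)$ and $v^-=(1,1,1,1,2,2,2)$.

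Introduce the linear forms
$$I_{ij}=a_i+a_j-a_{ij},\qquad g=a_1+a_2+a_3+a_4-a_{12}-a_{13}-a_{14}.$$
They determine $a$, since $2a_i=\sum_{j\ne i}I_{ij}-g$. The inequalities (1.1) say that $I_{ij}\ge0$ and $I_{ij}\ge g$ for all six pairs. With $g_\pm=\max(\pm g,0)$, evaluation of the seven forms gives
$$a=\sum_{i<j}\frac{I_{ij}-g_+}{2}\,v^{ij}+g_+v^++\frac{g_-}{2}\,v^- .$$
The coefficients are nonnegative integers. Take the modewise Kronecker product of the corresponding numbers of copies, and normalize it. ∎

Now let $h\in\Gamma$ be arbitrary. The point $h+4h^\circ$ satisfies (1.1) with slack at least eight. Rounding its coordinates up to multiples of $2\log3<4$ therefore gives a point of $\Gamma$. By Lemma 2.1, there is a real unit tensor $\mathbf F_h$ with flat matricizations and
$$2^{h_t}\le\operatorname{rank}_t\mathbf F_h\le2^{h_t+20},\qquad t\in T. \tag{2.1}$$

### 2.2 Direct sums

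*Proof of Theorems 1.4(b) and 1.5(b)* We first reduce the support of $\pi$. Let $p_l=(1+\varepsilon/3)^{-l}$, and let $m$ be the least integer with $p_m\le\delta$. For $1\le l\le m$ put $q_{t,l}=\min\{x:\pi(h_t>x)\le p_l\}$, so that
$$\pi(h_t>q_{t,l})\le p_l\le\pi(h_t\ge q_{t,l}).$$
By Carathéodory's theorem, there is a probability measure $\pi'$ on $\Gamma$ with $N\le14m+1$ atoms that gives the same probabilities to these $14m$ events.

For $q_{t,l}\le x<q_{t,l+1}$, both $\pi(h_t>x)$ and $\pi'(h_t>x)$ lie in $[p_{l+1},p_l]$. For $x<q_{t,1}$ both lie in $[p_1,1]$, and for $x\ge q_{t,m}$ both are at most $\delta$. Hence each is at most $1+\varepsilon/3$ times the other, plus $\delta$.

Let $\mathbf X=\bigoplus_h\sqrt{\pi'(\{h\})}\,\mathbf F_h$, where the summands occupy orthogonal subspaces in every mode. Every matricization of $\mathbf X$ is block diagonal. Keeping only the blocks with $h_t\le x$ and using (2.1) gives
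$$\tau_t(\mathbf X;N2^{x+20})\le\pi'(h_t>x).$$
A block with $h_t>x$ has more than $2^x$ equal singular values, so
$$\tau_t(\mathbf X;2^{x-s})\ge(1-2^{-s})\,\pi'(h_t>x).$$
Choose $s=20+\log N+\log(4/\varepsilon)$. Since $N\le C\varepsilon^{-1}\log(1/\delta)$ and $(1+\varepsilon/3)/(1-\varepsilon/4)\le1+\varepsilon$, this proves Theorem 1.5(b). Replacing both $\varepsilon$ and $\delta$ by $\delta/2$ gives Theorem 1.4(b). ∎

*Remark 2.2* If $h_j\le\log n_j$ holds $\pi$-almost surely, the constructed tensor has mode sizes at most $2^sn_j$.

*Remark 2.3* The order of $s$ in Theorem 1.4(b) is optimal. Let $s$ be an integer, and let $\pi$ be a point mass with $h_1$ an integer larger than $s$. For a close tensor, the first $2^{h_1-s-1}$ squared singular values of mode one sum to at most $\delta$. The first $2^{h_1+s}$ sum to at least $1-\delta$. By monotonicity, $2^{2s+1}\delta\ge1-\delta$.

## 3 Inequalities between crossing matricizations

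Throughout this section $\mathbf X$ is a unit tensor of order four. Its principal spectra have a natural joint distribution, because operators on different modes commute. The task is to attach the three crossing spectra to this distribution.

### 3.1 Levels

Let $G_j=M^{(j)}_{\mathbf X}(M^{(j)}_{\mathbf X})^*$. Fix an integer $\bar u$ such that no mode size exceeds $2^{\bar u}$. For $0\le u<\bar u$, let $E^{(j)}_u$ be the spectral projection of $G_j$ for $(2^{-u-1},2^{-u}]$. Let $E^{(j)}_{\bar u}$ be the one for $[0,2^{-\bar u}]$. Then
$$\Omega_j=\sum_u2^{-u}E^{(j)}_u\quad\text{satisfies}\quad G_j\le\Omega_j,\qquad \operatorname{tr}\Omega_j\le4. \tag{3.1}$$
For $k\in\Lambda=\{0,\dots,\bar u\}^4$ and $S\subseteq\Lambda$ put
$$E_k=E^{(1)}_{k_1}\otimes\dots\otimes E^{(4)}_{k_4},\qquad E_S=\sum_{k\in S}E_k .$$
The *level vector* of $\mathbf X$ is the random vector that takes the value $k$ with probability $\|E_k\mathbf X\|^2$.

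**Lemma 3.1** *Let $i\ne j$, $x\in\mathbb R$ and $S\subseteq\Lambda$.*

(i) *If $k_j\le x$ on $S$, then $\operatorname{rank}_jE_S\mathbf X\le2^{x+2}$. If $k_i+k_j\le x$ on $S$, then $\operatorname{rank}_{ij}E_S\mathbf X\le2^{x+4}$.*

(ii) *We have $\|E_{\{k_j\ge x\}}\mathbf X\|^2_{j,\infty}\le2^{-x}$ and $\|E_{\{k_i-k_j\ge x\}}\mathbf X\|^2_{ij,\infty}\le2^{2-x}$.*

(iii) *The level vector satisfies $\mathbb P\big(k_i>\sum_{l\ne i}k_l+x\big)\le4^3\,2^{-x}$.*

*Proof* As operators on the modes concerned, $E_{\{k_j\le x\}}\le2^x\Omega_j$ and $E_{\{k_i+k_j\le x\}}\le2^x\Omega_i\otimes\Omega_j$. Taking traces proves (i). The first bound in (ii) follows from $G_j\le\Omega_j$.

Put $\mathbf X'=\Omega_i^{-1/2}\mathbf X$, so that $\|\mathbf X'\|_{i,\infty}\le1$. Use an eigenbasis of $\Omega_j$, with eigenvalues $\omega_\nu$. The $ij$-matricization of $\Omega_j^{1/2}\mathbf X'$ consists of stacked blocks $\sqrt{\omega_\nu}\,B_\nu$, where each $B_\nu$ is a submatrix of $M^{(i)}_{\mathbf X'}$. Its squared spectral norm is thus at most $\sum_\nu\omega_\nu\le4$. Now multiply from the left by $E_{\{k_i-k_j\ge x\}}(\Omega_i^{1/2}\otimes\Omega_j^{-1/2})$, which has norm at most $2^{-x/2}$. This gives the second bound in (ii).

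Finally,
$$\mathbb E\,2^{k_i-\sum_{l\ne i}k_l}=\Big\|\Big(\bigotimes_{l\ne i}\Omega_l^{1/2}\Big)\mathbf X'\Big\|^2\le\|\mathbf X'\|_{i,\infty}^2\prod_{l\ne i}\operatorname{tr}\Omega_l\le4^3,$$
and Markov's inequality gives (iii). ∎

Every tensor satisfies $\|\mathbf Y\|^2\le\tau_j(\mathbf Y;r)+r\|\mathbf Y\|^2_{j,\infty}$. Applying this to $E_{\{k_j>x\}}\mathbf X$, and using (i) and (ii), we obtain
$$\tau_j(\mathbf X;2^{x+2})\le\mathbb P(k_j>x)\le\tau_j(\mathbf X;2^{x-b})+2^{-b},\qquad x\in\mathbb R,\ b\ge0. \tag{3.2}$$
So the level vector reproduces the four principal spectra.

### 3.2 Cells

Splitting $\mathbf X$ into all its blocks $E_k\mathbf X$ would cost a factor in the ranks that grows with the mode sizes. We therefore use coarser pieces.

A *cell* is a nonempty set $\mathcal C\subseteq\Lambda$ obtained by restricting each of the six sums $k_i+k_j$ and each of the twelve differences $k_i-k_j$ to an interval. Single points are cells. The projection $E_{\mathcal C}$ can increase ranks, but it preserves approximate low rank.

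**Lemma 3.2** *There is an absolute constant $K\ge1$ with the following property. If $\mathcal C$ is a cell, $\operatorname{rank}_t\mathbf Y\le r$ and $\lambda\ge1$, then*
$$\|E_{\mathcal C}\mathbf Y\|_{t,4/3}\le Kr^{1/4}\|\mathbf Y\|,\qquad \tau_t(E_{\mathcal C}\mathbf Y;\lambda r)\le K^2\lambda^{-1/2}\|\mathbf Y\|^2 .$$

*Proof* We use Macaev's theorem [8, Chap. III]: for $1<p<\infty$, the map that keeps the upper triangular part of a square matrix is bounded in the Schatten $p$-norm, uniformly in the size of the matrix.

Let $S$ be the intersection of $\Lambda$ with a half-space. In eigenbases of the $G_j$, the map $E_S$ keeps those entries of a $t$-matricization for which $f(\text{row})\le g(\text{column})$, with suitable real functions $f$ and $g$. Sort the rows and columns jointly by these values, with rows first in case of ties. After inserting zero rows and columns, $E_S$ becomes the triangular truncation.

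A cell is an intersection of at most 36 such sets. Since $\|\mathbf Y\|_{t,4/3}\le r^{1/4}\|\mathbf Y\|$, the first bound follows. The second follows from Stechkin's estimate $\tau_t(\mathbf Z;R)\le R^{-1/2}\|\mathbf Z\|^2_{t,4/3}$. ∎

**Lemma 3.3** *Let $\Lambda$ be partitioned into $N$ cells, and let $\lambda\ge1$ be such that $\gamma=K^2N\lambda^{-1/2}\le1$. Then, for all $t$ and $r$,*
$$\sum_{\mathcal C}\tau_t(E_{\mathcal C}\mathbf X;\lambda r)\le\tau_t(\mathbf X;r)+3\sqrt\gamma,\qquad \tau_t(\mathbf X;N\lambda r)\le\sum_{\mathcal C}\tau_t(E_{\mathcal C}\mathbf X;r)+3\sqrt\gamma .$$

*Proof* Let $\mathbf Y$ be a truncation of $\mathbf X$ to $t$-rank $r$. By Lemma 3.2,
$$\tau_t(E_{\mathcal C}\mathbf X;\lambda r)^{1/2}\le\|E_{\mathcal C}(\mathbf X-\mathbf Y)\|+K\lambda^{-1/4}.$$
Hence the first sum is at most $(\tau_t(\mathbf X;r)^{1/2}+\sqrt\gamma)^2$.

Next let $\mathbf Y_{\mathcal C}$ be a truncation of $E_{\mathcal C}\mathbf X$ to $t$-rank $r$, and let $\mathbf Z_{\mathcal C}$ be a truncation of $E_{\mathcal C}\mathbf Y_{\mathcal C}$ to $t$-rank $\lambda r$. By orthogonality of the $E_{\mathcal C}$ and Lemma 3.2,
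$$\Big\|\mathbf X-\sum_{\mathcal C}\mathbf Z_{\mathcal C}\Big\|\le\Big(\sum_{\mathcal C}\tau_t(E_{\mathcal C}\mathbf X;r)\Big)^{1/2}+K\lambda^{-1/4}\sum_{\mathcal C}\|E_{\mathcal C}\mathbf X\| .$$
The last term is at most $\sqrt\gamma$. Both assertions follow on expanding the squares. ∎

### 3.3 Near orthogonality

We now show that, on a cell with high levels, low-rank parts in crossing matricizations are almost orthogonal. The starting point is a form of the operator inequality of Lin, Kim and Hsieh [16], for which we include a proof. We write $\operatorname{tr}_1$ for the partial trace over mode one.

**Lemma 3.4** *Let $P$ and $Q$ be projections on the modes $\{1,2\}$ and $\{1,3\}$, respectively. Let $L$ and $L'$ be projections on the modes $2$ and $3$, respectively. Then, in operator norm,*
$$\|PLL'Q\|_{\mathrm{op}}^2\le\|L(\operatorname{tr}_1P)L\|_{\mathrm{op}}\;\|L'(\operatorname{tr}_1Q)L'\|_{\mathrm{op}} .$$

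*Proof* Mode four plays no role. Let $(p_\mu)$ and $(q_\nu)$ be orthonormal bases of the ranges of $P$ and $Q$. On the first three modes, vectors in these ranges have the form $y=\sum_\mu p_\mu\otimes y_\mu$ and $z=\sum_\nu q_\nu\otimes z_\nu$. Here $y_\mu$ lies in mode three and $z_\nu$ in mode two. With an orthonormal basis $(\mathbf e_i)$ of mode one,
$$\langle y,LL'z\rangle=\sum_{\mu,\nu,i}\langle p_\mu,\mathbf e_i\otimes Lz_\nu\rangle\,\langle \mathbf e_i\otimes L'y_\mu,q_\nu\rangle .$$
The squared moduli of the first factors sum to $\sum_\nu\langle z_\nu,L(\operatorname{tr}_1P)Lz_\nu\rangle$. Those of the second factors sum to $\sum_\mu\langle y_\mu,L'(\operatorname{tr}_1Q)L'y_\mu\rangle$. Apply the Cauchy–Schwarz inequality. ∎

Call a tensor $\mathbf Z$ *dominated* if $\|H\mathbf Z\|\le\|H\mathbf X\|$ for every mode $j$ and every projection $H$ on that mode that commutes with all $E^{(j)}_u$. In particular, $\|\mathbf Z\|\le1$.

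Domination is preserved by every $E_S$, since $E_S$ commutes with $H$. It is also preserved by truncation in any matricization. Indeed, a truncation can be carried out by a projection on either side, and we may use the side that does not contain $j$.

**Lemma 3.5** *Let $i,j,l$ be distinct and $S=\{k_j+k_l\ge c\}$. If $\mathbf Y$ and $\mathbf Z$ are dominated, $\operatorname{rank}_{ij}\mathbf Y\le r$ and $\operatorname{rank}_{il}\mathbf Z\le r'$, then*
$$|\langle\mathbf Y,E_S\mathbf Z\rangle|\le6\,(rr'2^{-c})^{1/6}.$$

*Proof* Assume $(i,j,l)=(1,2,3)$ and put $\xi=(rr'2^{-c})^{1/6}$. Choose projections $P$ and $Q$ as in Lemma 3.4, of ranks at most $r$ and $r'$, with $P\mathbf Y=\mathbf Y$ and $Q\mathbf Z=\mathbf Z$.

Let $\beta_u$ be the compression of $\operatorname{tr}_1P$ to the range of $E^{(2)}_u$. Let $L_u\le E^{(2)}_u$ be its spectral projection for the eigenvalues not exceeding $r2^{-u}\xi^{-2}$. At most $\xi^22^ur^{-1}\operatorname{tr}\beta_u$ eigenvalues are larger. Thus $H=I-\sum_uL_u$ satisfies
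$$\|H\mathbf Z\|^2\le\|H\mathbf X\|^2\le\operatorname{tr}(H\Omega_2)\le\xi^2r^{-1}\sum_u\operatorname{tr}\beta_u\le\xi^2 .$$
Define $L'_v$ and $H'$ on mode three in the same way, using $Q$ and $r'$. Replacing $\mathbf Z$ by $(I-H)(I-H')\mathbf Z$ changes the inner product by at most $2\xi$.

Since $L'_v$ commutes with $P$ and $L_u$ commutes with $Q$, the new inner product equals
$$\sum_{u+v\ge c}\langle\mathbf Y,L_uL'_v\mathbf Z\rangle=\sum_{u+v\ge c}\big\langle L'_v\mathbf Y,(PL_uL'_vQ)L_u\mathbf Z\big\rangle .$$
By Lemma 3.4, its modulus is at most
$$\frac{\sqrt{rr'}}{\xi^2}\sum_{w\ge c}2^{-w/2}\sum_{u+v=w}\|L'_v\mathbf Y\|\,\|L_u\mathbf Z\|\le\frac{4\sqrt{rr'2^{-c}}}{\xi^2}=4\xi,$$
because each inner sum is at most $\|\mathbf Y\|\|\mathbf Z\|\le1$. ∎

Fix a cell $\mathcal C$ and put $w=\|E_{\mathcal C}\mathbf X\|^2$. For $p\in\{2,3,4\}$ let
$$\kappa_p(x)=w-\tau_{1p}(E_{\mathcal C}\mathbf X;2^x)$$
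be the squared norm retained by truncation to $1p$-rank $2^x$. Let $d_p$ be the largest of the numbers $\min_{\mathcal C}(k_i-k_j)$, where $\{i,j\}$ is a side of $1p$. For $\{p,q,q'\}=\{2,3,4\}$ let
$$c_{pq}=\max\Big\{\min_{\mathcal C}(k_p+k_q),\ \min_{\mathcal C}(k_1+k_{q'})\Big\}.$$

**Proposition 3.6** *Let $b\ge0$ and $\eta=48K2^{-b/14}$.*

(i) *We have $\kappa_p(d_p-b)\le\eta$.*

(ii) *If $x_p+x_q\le c_{pq}-b$ for all $p\ne q$, then $\kappa_2(x_2)+\kappa_3(x_3)+\kappa_4(x_4)\le w+\eta$.*

*Proof* Let $\mathbf V_p$ be a truncation of $E_{\mathcal C}\mathbf X$ to $1p$-rank $2^{x_p}$, and let $\mathbf W_p=E_{\mathcal C}\mathbf V_p$. Then
$$\langle E_{\mathcal C}\mathbf X,\mathbf W_p\rangle=\kappa_p(x_p),\qquad\|\mathbf W_p\|^2\le\kappa_p(x_p). \tag{3.3}$$

For (i), take $x_p=d_p-b$. The cell lies in a set $S=\{k_i-k_j\ge d_p\}$, where $\{i,j\}$ is a side of $1p$. Lemma 3.1(ii) gives $\|E_S\mathbf X\|_{1p,4}^4\le2^{2-d_p}$. By Hölder's inequality and Lemma 3.2,
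$$\kappa_p(x_p)=\langle E_S\mathbf X,\mathbf W_p\rangle\le2^{(2-d_p)/4}\,K2^{x_p/4}=\sqrt2\,K2^{-b/4}\le\eta .$$

For (ii), expand $\|E_{\mathcal C}\mathbf X-\sum_p\mathbf W_p\|^2\ge0$ and use (3.3). This yields
$$\sum_p\kappa_p(x_p)\le w+2\sum_{p<q}|\langle\mathbf W_p,\mathbf W_q\rangle| .$$
Put $\lambda=2^{2b/7}$, and let $\mathbf W'_p$ be a truncation of $\mathbf W_p$ to $1p$-rank $\lambda2^{x_p}$. It is dominated, and $\|\mathbf W_p-\mathbf W'_p\|\le K\lambda^{-1/4}$ by Lemma 3.2.

The cell lies in one of the sets $\{k_p+k_q\ge c_{pq}\}$ and $\{k_1+k_{q'}\ge c_{pq}\}$; call it $S$. Then $\langle\mathbf W_p,\mathbf W_q\rangle=\langle\mathbf W_p,E_S\mathbf W_q\rangle$. Lemma 3.5 applies to $\mathbf W'_p$ and $\mathbf W'_q$, with $(i,j,l)=(1,p,q)$ in the first case and $(i,j,l)=(p,1,q')$ in the second. Therefore
$$|\langle\mathbf W_p,\mathbf W_q\rangle|\le2K\lambda^{-1/4}+6(\lambda^22^{-b})^{1/6}\le8K2^{-b/14}.$$
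Summing over the three pairs completes the proof. ∎

### 3.4 A joint distribution for the crossing matricizations

The three crossing spectra come without a joint distribution. The inequalities of Proposition 3.6 are exactly what is needed to construct one.

**Lemma 3.7** *Let $y_2,y_3,y_4$ be real random variables, each with finitely many values. Their distributions admit a coupling with $y_p+y_q\ge0$ almost surely for all $p\ne q$ if and only if*
$$\mathbb P(y_p<u)+\sum_{q\ne p}\mathbb P(y_q\le-u)\le1\qquad\text{for all } p \text{ and all } u>0. \tag{3.4}$$

*Proof* In such a coupling the three events in (3.4) are almost surely disjoint, which proves necessity.

Conversely, (3.4) for small $u$ gives $\sum_p\mathbb P(y_p<0)\le1$. We construct the variables on $[0,1)$. For every negative value of every variable, reserve an interval whose length is the probability of that value. Place these intervals one after another, starting from zero, in order of nonincreasing modulus of the value. Let $z$ be this modulus, and let $z=0$ on the unused part. Then $z$ is nonincreasing on $[0,1)$.

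Let $J_p$ be the union of the intervals reserved for $y_p$, and put $y_p=-z$ on $J_p$. On the complement $J_p^c$, arrange the nonnegative values of $y_p$ in nonincreasing order, with their prescribed probabilities.

For $u>0$, both $\{z\ge u\}\cap J_p^c$ and $\{y_p\ge u\}$ are initial segments of $J_p^c$. Their measures are $\sum_{q\ne p}\mathbb P(y_q\le-u)$ and $\mathbb P(y_p\ge u)$. By (3.4), the first is not larger than the second. Hence $y_p\ge z$ almost everywhere on $J_p^c$. At almost every point, at most one variable is negative, that variable equals $-z$, and the others are at least $z$. ∎

**Proposition 3.8** *Let $\mathcal C$, $w$, $b$ and $\eta$ be as in Proposition 3.6. There are jointly distributed random variables $a_{12},a_{13},a_{14}$, with finitely many values, such that almost surely*
$$a_{ij}+b\ge\min_{\mathcal C}(k_i-k_j),\qquad a_{ij}+a_{il}+b\ge\min_{\mathcal C}(k_j+k_l) \tag{3.5}$$
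*for all distinct $i,j,l$. Moreover, for $t\in\{12,13,14\}$ and all $x$,*
$$(w-\eta)\,\mathbb P(a_t>x)\le\tau_t(E_{\mathcal C}\mathbf X;2^x)\le w\,\mathbb P(a_t>x). \tag{3.6}$$

*Proof* If $w\le\eta$, take sufficiently large constants. Otherwise, let $a_{1p}$ have the distribution function
$$F_p(x)=\frac{\max(\kappa_p(x)-\eta,\,0)}{w-\eta}.$$
Then $1-F_p(x)=\min\{1,\tau_{1p}(E_{\mathcal C}\mathbf X;2^x)/(w-\eta)\}$, which gives (3.6). Proposition 3.6(i) gives $F_p(d_p-b)=0$, and hence the first part of (3.5).

Under the hypothesis of Proposition 3.6(ii) we have $\sum_pF_p(x_p)\le1$. This is clear if at most one term is nonzero. Otherwise the numerators sum to at most $w+\eta-2\eta$.

Choose real numbers $z_2,z_3,z_4$ with $z_p+z_q=c_{pq}-b$ for $p\ne q$. Taking $x_p=z_p+u$ and $x_q=z_q-u$ for $q\ne p$ shows that the variables $y_p=a_{1p}-z_p$ satisfy (3.4). The coupling of Lemma 3.7 then has $a_{1p}+a_{1q}\ge c_{pq}-b$. This is the second part of (3.5). ∎

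## 4 The measure associated with a tensor

We now assemble the distributions obtained on the cells. The two main theorems use different partitions.

### 4.1 The estimate independent of the mode sizes

Closeness has to be tested only at a bounded number of points. This will keep the number of cells bounded.

**Lemma 4.1** *Let $\varphi(x)=\tau_t(2^x)$ for some configuration, and let $m\in\mathbb N$ and $s\ge0$. There is a set $R_t$ of at most $2m$ real numbers with the following property. If $\delta\ge0$ and a real random variable $y$ satisfies*
$$\varphi(x+s)-\delta\le\mathbb P(y>x)\le\varphi(x-s)+\delta$$
*for $x\in R_t$, then it satisfies the same inequalities for all $x$, with $s+1$ and $\delta+1/m$ in place of $s$ and $\delta$.*

*Proof* For $0\le l<m$ put $q_l=\min\{x:\varphi(x)\le l/m\}$. Let $R_t$ consist of the numbers $q_l+s$ and $q_l-s-1$.

For the upper bound, let $l=\lceil m\varphi(x-s)\rceil$. We may assume $l<m$. Then $q_l+s\le x$, so
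$$\mathbb P(y>x)\le\varphi(q_l)+\delta\le\varphi(x-s)+1/m+\delta .$$
For the lower bound, let $l=\lceil m\varphi(x+s+1)\rceil-1$. We may assume $l\ge0$. Then $q_l-s-1>x$, so
$$\mathbb P(y>x)\ge\varphi(q_l-1)-\delta>l/m-\delta\ge\varphi(x+s+1)-1/m-\delta .\qquad∎$$

**Proposition 4.2** *Let $\mathbf X$ be a unit tensor of order four, $0<\delta\le1/2$ and $b\ge C\log(1/\delta)$. There is a random vector $h\in\mathbb R^7$, with finitely many values, that has the following properties.*

(i) *Its first four coordinates are the level vector of $\mathbf X$.*

(ii) *With probability at least $1-2^{8-b}$, it violates no inequality in (1.1) by more than $b$.*

(iii) *Its distribution is $(3b,\delta)$-close to $\mathbf X$.*

*Proof* Put $m=\lceil2/\delta\rceil$. Let $R$ be the union of the sets $R_{12},R_{13},R_{14}$ given by Lemma 4.1 for $s=2b$. Partition $\Lambda$ according to which of the inequalities
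$$k_i+k_j+4\le x,\qquad k_i+k_j\le x+x'+b,\qquad k_i-k_j\le x+b\qquad(i\ne j,\ \ x,x'\in R) \tag{4.1}$$
hold. The classes are cells, and their number satisfies
$$N\le(|R|^2+|R|+1)^6(|R|+1)^{12}\le(6m+1)^{24}.$$
This bound depends neither on $b$ nor on $\mathbf X$. Put $\gamma=K^2N2^{-b/2}$ and $\eta=48K2^{-b/14}$. If the constant in the hypothesis is large enough, then
$$b\ge4,\qquad N\le2^b,\qquad N\eta+3\sqrt\gamma\le\delta/2. \tag{4.2}$$

Draw the level vector $k$, and let $\mathcal C$ be its cell. Conditionally on $k$, draw $(a_{12},a_{13},a_{14})$ from the distribution that Proposition 3.8 provides for $\mathcal C$. Let $a_t^+$ be the least element of $R\cup\{\infty\}$ with $a_t^+\ge a_t$. For $t$ with sides $\{i,j\}$ and $\{l,l'\}$ put
$$U_t(k)=\min(k_i+k_j,\ k_l+k_{l'})+4 .$$
Define
$$h_j=k_j\quad(1\le j\le4),\qquad h_t=\min\big(a_t^+,U_t(k)\big)\quad(t=12,13,14).$$
Then (i) holds.

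To prove (ii), suppose that $k_i\le\sum_{l\ne i}k_l+b$ for every $i$. By Lemma 3.1(iii), this event has probability at least $1-2^{8-b}$. The bound $h_{ij}\le h_i+h_j+4$ holds by definition. We claim that
$$h_{ij}+b\ge k_i-k_j\qquad\text{for all } i\ne j. \tag{4.3}$$
If $h_{ij}=U_{ij}(k)$, this follows from $k\ge0$ and the assumed event. Otherwise $h_{ij}=a_{ij}^+\in R$. By (3.5), the inequality $k'_i-k'_j\le h_{ij}+b$ then holds for some $k'\in\mathcal C$. It belongs to the list (4.1), so it holds on all of $\mathcal C$. This proves (4.3).

It remains to check that $h_{ij}+h_{il}+b\ge k_j+k_l$. If $h_{ij}=a^+_{ij}$ and $h_{il}=a^+_{il}$, this follows in the same way from (3.5) and (4.1). Otherwise we may assume by symmetry that $h_{il}=U_{il}(k)$. Let $l'$ be the fourth mode. Then $h_{il}\ge k_i+k_l$ or $h_{il}\ge k_j+k_{l'}$. In the first case add the inequality $h_{ij}+b\ge k_j-k_i$. In the second case add $h_{ij}+b\ge k_l-k_{l'}$. Both are instances of (4.3).

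For the principal matricizations, (iii) follows from (3.2). Let $t\in\{12,13,14\}$ and $x\in R$. Then $h_t>x$ if and only if $a_t>x$ and $U_t(k)>x$. The latter condition is constant on each cell. On a cell where it fails, $\tau_t(E_{\mathcal C}\mathbf X;2^x)=0$ by (4.1) and Lemma 3.1(i). Summing (3.6) over the other cells gives
$$\sum_{\mathcal C}\tau_t(E_{\mathcal C}\mathbf X;2^x)\le\mathbb P(h_t>x)\le\sum_{\mathcal C}\tau_t(E_{\mathcal C}\mathbf X;2^x)+N\eta .$$
By Lemma 3.3 with $\lambda=2^b$, and by (4.2),
$$\tau_t(\mathbf X;2^{x+2b})-\delta/2\le\mathbb P(h_t>x)\le\tau_t(\mathbf X;2^{x-2b})+\delta/2 .$$
Lemma 4.1 extends this to all $x$, with shift $2b+1\le3b$ and error at most $\delta$. ∎

*Proof of Theorem 1.4(a)* Apply Proposition 4.2 with $\delta/2$ in place of $\delta$. Choose $b=C\log(1/\delta)$ so large that also $2^{8-b}\le\delta/2$. On the event in (ii), replace $h$ by $h+\frac b2h^\circ$. Elsewhere replace it by zero. By (1.2), the new vector lies in $\Gamma$. The first change increases each coordinate by at most $2b$, and the second has probability at most $\delta/2$. The resulting distribution is therefore $(5b,\delta)$-close to $\mathbf X$. ∎

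### 4.2 The estimate with relative accuracy

On a cell with $w$ much larger than $\eta$, the bound (3.6) already has relative accuracy. Blocks of small norm cannot be discarded, since they may carry the small tails. We split them again, using their own levels. A related iteration for finite sets appears in [1].

*Proof of Theorem 1.5(a)* Put $\bar u=\lceil\log n\rceil$ and
$$B=(\bar u+1)^4,\qquad\rho=\Big\lceil\sqrt{\log(1/\delta)/\log B}\,\Big\rceil,\qquad\theta=\delta^{1/\rho}.$$
Define $b$ by $48K2^{-b/14}=\varepsilon\theta/(2B)$, and call this number $\eta$. Then $b\ge4$.

Split a nonzero tensor $\mathbf Z$ into the $B$ blocks $E_k\mathbf Z$, where the $E_k$ are the level projections of $\mathbf Z/\|\mathbf Z\|$. Each $E_k$ is a tensor product of projections, so it does not increase any rank. Together with the orthogonality of the blocks, this gives
$$\sum_k\tau_t(E_k\mathbf Z;r)\le\tau_t(\mathbf Z;r),\qquad\tau_t(\mathbf Z;Br)\le\sum_k\tau_t(E_k\mathbf Z;r). \tag{4.4}$$
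Call a block *heavy* if $w=\|E_k\mathbf Z\|^2/\|\mathbf Z\|^2\ge\theta/B$, and *light* otherwise. The light blocks have total squared norm at most $\theta\|\mathbf Z\|^2$.

Split $\mathbf X$, then split its nonzero light blocks, and continue for $\rho$ rounds in total. Call the nonzero blocks that are not split the *leaves*. Their squared norms sum to one, and those of the light leaves sum to at most $\theta^\rho=\delta$. Iterating (4.4) yields
$$\sum_{\text{leaves }\mathbf Y}\tau_t(\mathbf Y;r)\le\tau_t(\mathbf X;r),\qquad\tau_t(\mathbf X;B^\rho r)\le\sum_{\text{leaves }\mathbf Y}\tau_t(\mathbf Y;r). \tag{4.5}$$

Consider a heavy leaf $\mathbf Y=E_k\mathbf Z$. Apply Proposition 3.8 to $\mathbf Z/\|\mathbf Z\|$ and the cell $\{k\}$, and put $h=(k,a_{12},a_{13},a_{14})$. Note that $\eta\le\varepsilon w/2$. By (3.6) and Lemma 3.1(i), we have $a_{ij}\le k_i+k_j+4$ almost surely. Together with (3.5) and (1.2), this shows $h+\frac b2h^\circ\in\Gamma$. Moreover,
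$$\tau_t(\mathbf Y;2^{x+2})\le\|\mathbf Y\|^2\,\mathbb P(h_t>x)\le(1+\varepsilon)\,\tau_t(\mathbf Y;2^{x-b})\qquad\text{for all } t,x. \tag{4.6}$$
For the crossing matricizations this follows from (3.6). For $t=j$, the left inequality follows from Lemma 3.1(i). For the right one, let $x<k_j$. By Lemma 3.1(ii),
$$\tau_j(\mathbf Y;2^{x-b})\ge(w-2^{-b})\|\mathbf Z\|^2\ge(1-\varepsilon/2)\|\mathbf Y\|^2 .$$

Now choose a leaf $\mathbf Y$ with probability $\|\mathbf Y\|^2$. For a heavy leaf take the random vector $h+\frac b2h^\circ$, and for a light leaf take zero. By (4.5) and (4.6), the resulting measure $\pi$ on $\Gamma$ satisfies
$$\tau_t(\mathbf X;B^\rho2^{x+2})\le\pi(h_t>x)+\delta,\qquad\pi(h_t>x)\le(1+\varepsilon)\,\tau_t(\mathbf X;2^{x-3b})+\delta .$$
So we may take $s=\rho\log B+3b$. Both $\rho\log B$ and $\log(1/\theta)$ are at most $\sqrt{\log(1/\delta)\log B}+\log B$. Since $\log B\le C\log\log n$, the stated bound follows. ∎

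## 5 The set of feasible configurations

We turn to consequences of the main theorems, and to tensors of higher order.

### 5.1 The logarithmic limit

Let $\mathbf X_m$ be unit tensors of order four, and let $\ell_m\to\infty$. For tensors of size $n\times n\times n\times n$, the natural scale is $\log n$. Suppose that, for every $t$, the distribution of $(\log i)/\ell_m$ under the weights $\sigma_i^{(t)}(\mathbf X_m)^2$ converges weakly to a probability measure $\mu_t$ on $[0,\infty)$. We then call $(\mu_t)_{t\in T}$ a *limit configuration*.

**Corollary 5.1** *A family $(\mu_t)_{t\in T}$ is a limit configuration if and only if it is the family of marginals of a probability measure on $\Gamma$. Real and complex tensors have the same limit configurations.*

*Proof* Apply Theorem 1.4 with $\delta=1/\ell_m$, so that $s/\ell_m\to0$. Given $\mathbf X_m$, rescale the measures from part (a) by $1/\ell_m$. Their marginals converge to the $\mu_t$, so the sequence is tight. Every weak limit point is supported in the closed cone $\Gamma$ and has the marginals $\mu_t$. Conversely, apply part (b) to the given measure dilated by $\ell_m$. ∎

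**Corollary 5.2** *Let $\mu_1,\dots,\mu_4$ be the point mass at $1$. Then $(\mu_t)_{t\in T}$ is a limit configuration if and only if $\mu_{12},\mu_{13},\mu_{14}$ are supported in $[0,2]$ and*
$$\mu_{1p}\big([0,1+u)\big)+\sum_{q\in\{2,3,4\}\setminus\{p\}}\mu_{1q}\big([0,1-u]\big)\le1\qquad\text{for } p\in\{2,3,4\},\ 0<u\le1 .$$

*Proof* For $h_1=\dots=h_4=1$, the inequalities (1.1) become $h_{1p}\le2$ and $h_{1p}+h_{1q}\ge2$. For finitely supported measures, apply Lemma 3.7 to $y_p=h_{1p}-1$. The necessity part of that lemma does not use finite support. For sufficiency in general, round the $y_p$ up to multiples of $1/m$. This preserves (3.4), and a weak limit point of the resulting couplings has the required properties. ∎

*Example 5.3* Let each $\mu_{1p}$ have mass $\alpha$ at $1/2$ and mass $1-\alpha$ at $2$. For an $n\times n\times n\times n$ tensor with flat principal spectra, this asks that about $\sqrt n$ singular values carry a fraction $\alpha$ of the squared norm in each crossing matricization. The rest is to be spread over about $n^2$ singular values.

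The mean values, which correspond to the entropies, satisfy (1.1) for $\alpha\le2/3$. Two of the three distributions can occur together for $\alpha\le1/2$. All three can occur together exactly for $\alpha\le1/3$. So neither entropy inequalities nor tests on pairs of crossing matricizations describe the feasible set.

### 5.2 A linear program

Let a configuration and $\delta$ be given, let $s$ be as in Theorem 1.4, and put $m=\lceil1/\delta\rceil$. The seven sets $R_t$ of Lemma 4.1 divide $\mathbb R^7$ into at most $(2m+1)^7$ boxes. Introduce a nonnegative unknown for each box that meets $\Gamma$, and require that the unknowns sum to one. The inequalities of $(s,\delta)$-closeness at the points of $R_t$ are linear in these unknowns.

If this system has no solution, the configuration is infeasible for all mode sizes, by Theorem 1.4(a). If it has a solution, the configuration is $(s+1,2\delta)$-close to a measure on $\Gamma$, and Sect. 2.2 constructs a real tensor close to that measure. The number of unknowns and constraints does not depend on the lengths of the sequences.

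*Remark 5.4* Linear inequalities on $\Gamma$ also give estimates for truncation errors. For example, $h_{14}\le h_2+h_3\le h_{12}+h_{13}$ on $\Gamma$. A union bound and Theorem 1.4(a) then give, for every unit tensor,
$$\tau_{14}\big(\mathbf X;\delta^{-3C}rr'\big)\le\tau_{12}(\mathbf X;r)+\tau_{13}(\mathbf X;r')+3\delta .$$
This is an approximate counterpart of the inequality $\operatorname{rank}_{14}\le\operatorname{rank}_{12}\cdot\operatorname{rank}_{13}$, which was conjectured in [2] and proved in [20].

### 5.3 Tensors of higher order

Consider a tree whose leaves are the modes $1,\dots,d$ and whose inner nodes have degrees between $3$ and $\Delta$. Every edge defines a matricization. Mark any set of nodes of degree four. At each marked node, add the three matricizations obtained by pairing its four branches. Let $\mathcal F$ be the resulting family. Without marked nodes this covers the Tucker, hierarchical Tucker and tensor train formats.

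Let $\Gamma_{\mathcal F}$ be the cone of nonnegative vectors $h\in\mathbb R^{\mathcal F}$ that satisfy (1.1) at every marked node, and
$$h_e\le\sum_{e'\ne e}h_{e'} \tag{5.1}$$
at every other inner node. Here $e$ and $e'$ run through the edges at that node. Closeness is defined as before, with $\mathcal F$ in place of $T$.

**Theorem 5.5** *Both parts of Theorem 1.4 hold for tensors of order $d$, the family $\mathcal F$ and the cone $\Gamma_{\mathcal F}$, with $s=C\big(\Delta+\log(d/\delta)\big)$.*

*Proof* Let $h^\circ$ be $3$ on the edges and $4$ on the added matricizations. It satisfies all inequalities with slack at least two, so (1.2) carries over.

For (a), put $b=C(\Delta+\log(d/\delta))$. At an inner node, group the modes by branches and form the level vector. Choose $\bar u$ so large that all nonzero eigenvalues of the Gram matrices exceed $2^{-\bar u}$. The coordinate of an edge $e$ is then distributed as $\lfloor-\log(\sigma_i^{(e)})^2\rfloor$, with $i$ drawn with probability $(\sigma^{(e)}_i)^2$. In particular, it has the same distribution at both ends of $e$.

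At a marked node, extend the level vector by Proposition 4.2, applied with $\delta/2$. At an unmarked node, the proofs of (3.2) and Lemma 3.1(iii) apply unchanged, with $4^{\Delta-1}$ in place of $4^3$.

Choose an inner node as the root and draw its vector. Moving away from the root, draw the vector of each further inner node conditionally on the coordinate of the edge through which it is reached. This preserves the distribution at every node. The probability that some inequality is violated by more than $b$ is at most $d\Delta4^{\Delta}2^{-b}\le\delta/2$. Conclude as in the proof of Theorem 1.4(a).

For (b), round $h+4h^\circ$ as in Sect. 2.1. This gives $a\log3$, where $a\in\Gamma_{\mathcal F}$ has even integer coordinates. At a marked node, use the tensor of Lemma 2.1.

At an unmarked node, the numbers $a_e$ have an even sum and satisfy (5.1). They are therefore the degrees of a multigraph without loops [12]. Use the Kronecker product of one copy of $\sum_u\mathbf e_u\otimes\mathbf e_u$ for each edge of this multigraph.

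Every node tensor now has mode sizes $3^{a_e}$ and flat principal matricizations of full row rank. Contract these tensors along the inner edges of the tree. By induction, each branch acts as a positive multiple of an isometry. Hence the matricizations at a node have the singular values of its node tensor, up to a common factor. After normalization, (2.1) holds for all $t\in\mathcal F$, with flat matricizations. The proof in Sect. 2.2 now applies with at most $2|\mathcal F|m+1$ atoms, and $|\mathcal F|\le Cd$. ∎

*Remark 5.6* For the family of all matricizations in order $d\ge5$, it is natural to ask whether Corollary 5.1 holds with $\Gamma$ replaced by the closed cone of von Neumann entropy vectors. Our proof does not extend to that case. It relies on the fact that, once the levels are fixed, each inequality in (1.1) involves at most two of the crossing matricizations.
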